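# The Geometry of Bayesian Pure Exploration in History-Dependent Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian pure exploration when each observation may depend on the whole history and the hypothesis is an arbitrary measurable function of the environment. This is the problem that the In-Context Pure Explorer (ICPE) is trained to solve. We determine its optimal cost for smooth, identifiable, finite-dimensional families.

First, for *every* prior, hypothesis and confidence level, the cost is given up to constants by a geometric quantity in which the dynamics do not appear.

Second, we find the exact constant when the prior has a positive continuous density and the best long-run rate of Fisher information does not depend on the starting history. This rate defines a norm, and the complexity is governed by the perimeter $\mathrm{Per}$ of the decision boundary in that norm. With budget $N$, the optimal error is asymptotic to $\sqrt{2/(\pi N)}\,\mathrm{Per}$. At confidence $\delta$, and for tame boundaries, the optimal expected number of queries is asymptotic to $\kappa^2\mathrm{Per}^2/(4\delta)$, with $\kappa$ universal. The results cover structured bandits, policy identification in MDPs, and environments with unbounded memory.

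## 1 Introduction

A learner that has seen many related tasks can be trained to design its own experiments. Russo, Welch and Pacchiano (2025) develop this idea in ICPE, which learns to query, stop and answer on tasks drawn from a prior. Their formulation allows history-dependent observations and any measurable hypothesis, and they show that a Bellman equation describes the optimal learner. The equation does not say how many queries that learner needs, or what makes one family of tasks harder than another.

For separated hypotheses, the classical answer is of order $\log(1/\delta)$ (Chernoff, 1959; Kiefer and Sacks, 1963). Most priors, however, put mass near the boundary where the answer changes, and this mass can dominate the cost. In that case the exact constant is known for testing the sign of a scalar parameter (Bickel and Yahav, 1972). For Best-Arm Identification (BAI), the order is known under Gaussian priors (Jang et al., 2024; Huang et al., 2026b), and under priors with balanced, polynomial mass near ties (Russo and Pacchiano, 2026). These analyses use independent samples and one specific hypothesis.

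We treat history-dependent environments and arbitrary hypotheses, and find that the problem splits into two parts. The geometry of the prior and the hypothesis fixes the order of the cost (Theorem 3.1). For smooth priors, the dynamics then enter through a single object, the value of an average-reward control problem whose reward is Fisher information (Theorems 3.2 and 3.3).

For policy identification in MDPs, where the frequentist characteristic time involves a nonconvex program (Al Marjani and Proutiere, 2021), the Bayesian constant is a boundary integral of the value of a convex one.

## 2 Problem Setting

A parameter $\theta$ is drawn from a prior $\mathcal P$ on a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. The learner must identify $h(\theta)$, where $h:\Theta\to\mathcal H$ is Borel and $\mathcal H$ is finite. Our question is:

> *How do the prior, the hypothesis and the dynamics determine the cost of the best learner?*

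**Environments and learners.** After a history $z=(a_1,x_1,\dots,a_{t-1},x_{t-1})$, the learner picks $a_t$ from a finite set. It observes $x_t$, in a standard Borel space, with positive density $p_\theta(\cdot\mid z,a_t)$. The reference measure may depend on $(z,a_t)$ but not on $\theta$. The learner knows the family and the prior, and may randomize. It stops after $\tau$ queries and returns $\hat H$. We write $\mathbb P_\theta$ for the law given $\theta$, $\mathbb P$ for its prior average, and $S_t=\nabla_\theta\log p_\theta(x_t\mid z,a_t)$ for the score.

**Fixed confidence and fixed budget.** The two quantities of interest are
$$
\mathcal N(\delta)=\inf\{\mathbb E\tau:\ \mathbb P(\hat H\ne h(\theta))\le\delta\},\qquad
\mathcal E(N)=\inf_{\tau\le N}\mathbb P(\hat H\ne h(\theta)).
$$
ICPE approaches the first through the Lagrangian value
$$
V(\lambda)=\inf\{\mathbb E\tau+\lambda\,\mathbb P(\hat H\ne h(\theta))\}.
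$$

**Assumption 1 (Smoothness).** The map $\theta\mapsto\log p_\theta(x\mid z,a)$ is $C^3$. Its derivatives of orders one to three are bounded by a function $F(x,z,a)$ with $\sup_{\theta,z,a}\mathbb E_\theta[e^{kF}\mid z,a]<\infty$ for every $k$.

**Assumption 2 (Identifiability).** There are $L_0$ and $c_0>0$ such that, from every history, the laws under $\theta$ and $\vartheta$ of $L_0$ steps with uniformly random actions have Hellinger affinity at most $1-c_0|\theta-\vartheta|^2$.

The exact constants need one more condition. The most information about a direction $w$ that can be gathered in $L$ steps after $z$ is
$$
J_L(\theta,w,z)=\sup_\pi\ \mathbb E^\pi_\theta\Big[\sum_{\text{next }L\text{ steps}}(w\cdot S_t)^2\ \Big|\ z\Big].
$$

**Assumption 3 (Recoverability).** Uniformly in $\theta$, $|w|\le1$, $z$ and $z'$, we have $J_L(\theta,w,z)-J_L(\theta,w,z')=o(L)$.

No Markov property is assumed. Section 4 gives sufficient conditions for Assumption 3.

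## 3 The Geometry of Pure Exploration

We first state the results and then describe a learner that attains the exact constants. All proofs are in Appendix B.

### 3.1 Theoretical Results

**Arbitrary priors.** A *plan* is a pair of Borel maps that give each parameter a budget $T(\theta)\in\{1,2,4,\dots\}\cup\{\infty\}$ and a declared answer $g(\theta)\in\mathcal H$. Let $d_t(\theta)$ be the distance from $\theta$ to the set $\{\vartheta:T(\vartheta)=t,\ g(\vartheta)\ne h(\theta)\}$, with $d_t=\infty$ if this set is empty. Define
$$
\chi(\theta)=\min\Big\{1,\sum_{t=1,2,4,\dots}e^{-t\,d_t(\theta)^2}\Big\},\qquad
G(\delta)=\inf_{\text{plans}}\Big\{\int T\,d\mathcal P:\ \int\chi\,d\mathcal P\le\delta\Big\}.
$$

**Theorem 3.1 (Every prior).** *Under Assumptions 1 and 2 there is a constant $C$, depending only on the family of environments and on $|\mathcal H|$, such that the following hold for every $h$.*

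1. *For every plan, some learner satisfies $\mathbb E_\theta\tau\le CT(\theta)$ and $\mathbb P_\theta(\hat H\ne h(\theta))\le C\chi(\theta)$ wherever $T(\theta)<\infty$.*
2. *For every learner, some plan satisfies $T(\theta)\le C(1+\mathbb E_\theta\tau)$ and $\chi(\theta)\le C\,\mathbb P_\theta(\hat H\ne h(\theta))$ at every $\theta$.*

*Consequently, for every prior and every $\delta>0$,*
$$
C^{-1}G(C\delta)-1\ \le\ \mathcal N(\delta)\ \le\ C\,G(\delta/C).
$$

In words, an instance pays for its own budget, and it suffers errors from nearby instances that are answered differently, once per scale. The theorem is non-asymptotic and allows atoms, singular priors and fractal boundaries. Since $G$ does not involve the kernels, memory and control only change constants. We now identify those constants.

**The information norm.** Under Assumptions 1–3, the following limit exists, does not depend on $z$, and defines a norm (Lemma B.3). We denote its dual norm by $\sigma$:
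$$
\|w\|_\theta^2=\lim_{L\to\infty}\frac{J_L(\theta,w,z)}L,\qquad
\sigma(\theta,v)=\max_{w\neq0}\frac{v\cdot w}{\|w\|_\theta}.
$$
For i.i.d. data, $\|\cdot\|_\theta$ is the Fisher metric. Under control, each direction has its own best policy, so the norm need not be Euclidean.

Suppose now that $\mathcal P$ has a positive continuous density $q$ on $\Theta$. If every set $\{h=H\}$ has finite perimeter in the interior of $\Theta$, let $\Gamma$ be the jump set of $h$ and $\nu$ its unit normal, and put
$$
\mathrm{Per}=\int_\Gamma q(\theta)\,\sigma(\theta,\nu(\theta))\,d\,\mathrm{area}(\theta),
$$
where area is $(d-1)$-dimensional Hausdorff measure. Otherwise put $\mathrm{Per}=\infty$. For a piecewise smooth partition, $\Gamma$ is the usual decision boundary up to a set of zero area.

**Fixed budget.** Here no condition on $h$ is needed.

**Theorem 3.2 (Perimeter law for fixed budget).** *Under Assumptions 1–3, for every positive continuous prior density and every Borel $h$,*
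$$
\lim_{N\to\infty}\sqrt N\,\mathcal E(N)=\sqrt{2/\pi}\ \mathrm{Per}\in[0,\infty].
$$

**Fixed confidence.** Consider the problem of observing $X_t=ut+B_t$, with $B$ a standard Brownian motion, until a stopping time $\zeta$, and then guessing the sign of $u$ by $D$. Taking the infimum over randomized rules, set
$$
\kappa_U=\inf_{\zeta,D}\int_{-U}^U\big(\mathbb E_u\zeta+\mathbb P_u(D\ne\operatorname{sign}u)\big)\,du,\qquad \kappa=\sup_U\kappa_U\in(0,\infty).
$$

Call $h$ *tame* if it is locally constant outside a closed set $\Sigma$ whose $r$-neighborhood in $\Theta$ has volume $O(r)$. Semialgebraic partitions are tame, and so are partitions cut out by finitely many compact Lipschitz hypersurfaces.

**Theorem 3.3 (Perimeter law for fixed confidence).** *In the setting of Theorem 3.2, every Borel $h$ satisfies $\liminf_{\delta\to0}\delta\mathcal N(\delta)\ge\kappa^2\mathrm{Per}^2/4$. If $h$ is tame, then $\mathrm{Per}<\infty$ and*
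$$
\lim_{\lambda\to\infty}\frac{V(\lambda)}{\sqrt\lambda}=\kappa\,\mathrm{Per},\qquad
\lim_{\delta\to0}\delta\,\mathcal N(\delta)=\frac{\kappa^2}4\,\mathrm{Per}^2 .
$$

Thus one number governs both regimes. For a tame problem with $\mathrm{Per}>0$, the fixed budget needed for error $\delta$ exceeds $\mathcal N(\delta)$ by a factor asymptotic to $8/(\pi\kappa^2\delta)$, whatever the environment. In particular, a learner such as ICPE that caps the trajectory length needs a cap of order $\delta^{-2}$, although its optimal average length is of order $\delta^{-1}$.

Tameness cannot be replaced by finite perimeter.

**Proposition 3.4 (The regimes can separate).** *Let $d\ge3$, let $\mathcal P$ be uniform on $\Theta=[0,1]^d$, and let Assumption 1 hold. There is a binary $h$ of finite perimeter with $\mathcal N(\delta)\ge\delta^{-(2-2/d)+o(1)}$.*

### 3.2 An Optimal Learner

Fix a small $\varepsilon$ and write $\rho=\lambda^{-1/2}$. The learner has three phases.

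1. **Screen.** Estimate $\theta$ with doubling sample sizes below $\varepsilon\lambda$. Answer as soon as an estimate is far from $\Sigma$.
2. **Localize.** Compute an estimate $\hat\theta$ from $\varepsilon\lambda$ queries. Answer $h(\hat\theta)$ unless $\hat\theta$ is within $O(\rho)$ of one of finitely many smooth pieces of $\Gamma$.
3. **Test.** Explore so as to estimate the signed distance to that piece with the least variance. The accumulated estimates behave like $X_t$, and the learner applies a near-optimal rule for the Brownian problem.

With a fixed budget, it takes $\lambda=N$, skips the screen and spends the remaining queries on the test.

## 4 Applications

### 4.1 Bandit Problems

If action $a$ has a memoryless kernel with Fisher matrix $I_a(\theta)$, then $\|w\|_\theta^2=\max_aw^\top I_a(\theta)w$.

**Independent arms.** For Gaussian, Bernoulli or Poisson arms with means $\theta_a$ and standard deviations $\varsigma_a$, we get $\sigma(\theta,v)=\sum_a\varsigma_a|v_a|$. For Gaussian BAI on a box with common deviation $\varsigma$, this gives $\mathrm{Per}=\varsigma f(0)$, where $f$ is the prior density of the gap between the top two means. Hence
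$$
\mathcal N(\delta)\sim\frac{\kappa^2\varsigma^2f(0)^2}{4\delta}.
$$

**Structured arms.** For a linear bandit with features $\phi_a$ and unit noise, $\sigma(\theta,v)=\min\{\sum_a|\alpha_a|:\sum_a\alpha_a\phi_a=v\}$. For a feedback graph in which $a$ reveals a unit-variance Gaussian sample of arm $b$ with probability $G_{ab}$, the norm is $\|w\|^2=\max_a\sum_bG_{ab}w_b^2$.

### 4.2 MDPs and Environments with Memory

**Proposition 4.1.** *Given Assumption 1, each of the following implies Assumption 3.*

- *(a) The environment is a finite MDP with observed state and uniformly bounded diameter.*
- *(b) The environment restarts after episodes of bounded length, with arbitrary dependence inside an episode.*
- *(c) Memory fades. That is, after two histories that share their last $m\ge0$ steps, the one-step log-densities (for a common reference measure) and Fisher matrices differ by at most $\beta_m$, where $\sum_m\beta_m<\infty$.*

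Case (b) includes episodic partially observed problems. Case (c) is the kind of forgetting enjoyed by hidden Markov filters (Le Gland and Mevel, 2000).

**Best-policy identification.** Consider a communicating tabular MDP. Each state–action pair $y$ produces a reward and a next state $(r,s')$ from a known finite support, with unknown probabilities bounded away from zero. Let $h$ be the optimal policy for discount $\gamma$, with ties broken in a fixed order. Then Assumptions 1–3 hold and $h$ is semialgebraic.

The linear program for average reward gives $\|w\|^2_\theta=\max_{\omega}\sum_y\omega_yw_y^\top I_yw_y$, where $\omega$ ranges over the polytope of stationary state–action frequencies.

Take a boundary point described by a tie $f=Q^\pi(s,a)-Q^\pi(s,b)=0$, with $\pi$ optimal and $\nabla f\ne0$. Let $D_y$ be the difference between the discounted visit counts of $y$ when starting from $(s,a)$ and from $(s,b)$ and then following $\pi$. A perturbation of the law at $y$ changes $f$, to first order, by $D_y$ times the change in the mean of $r+\gamma V^\pi(s')$, with $V^\pi$ held fixed. The minimax theorem and the multinomial Fisher matrix then give
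$$
\sigma(\theta,\nu)^2=\frac1{|\nabla f|^2}\ \min_\omega\ \sum_y\frac{D_y^2\,\mathrm{Var}_y\big(r+\gamma V^\pi(s')\big)}{\omega_y},
$$
with $0/0=0$. This program is convex and includes the navigation constraints.

## 5 Discussion and Conclusions

The closest work is that of Russo and Pacchiano (2026), who ask how the geometry of the prior determines the cost of Bayesian BAI. They prove a lower bound for every prior. When the mass within gap $x$ is of order $x^\alpha$ and is balanced across ties, they match it and obtain the orders $\delta^{1-2/\alpha}$, $\log^2(1/\delta)$ and $\log(1/\delta)$. Theorem 3.1 gives two-sided bounds with no condition on the prior, for any hypothesis and for history-dependent kernels.

Jang et al. (2024) identified the density of the gap at zero as the relevant quantity for Gaussian BAI, and Huang et al. (2026b) removed a logarithmic factor from their bound. Huang et al. (2026a) use the same quantity for a fixed budget with abstention. Theorems 3.2 and 3.3 show that it is a special case of a perimeter, and they give exact constants on compact parameter sets. For one parameter and i.i.d. data, Theorem 3.3 reduces to the result of Bickel and Yahav (1972); see also Lai (1988).

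For learned explorers, these results provide a benchmark under the same Bayesian criterion that is used in training. They also identify a reward that suffices to first order: Fisher information about the distance to the decision boundary.

## References

- Al Marjani, A. and Proutiere, A. (2021). Adaptive sampling for best policy identification in Markov decision processes. *ICML*.
- Ambrosio, L., Fusco, N. and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford.
- Bickel, P. and Yahav, J. (1972). On the Wiener process approximation to Bayesian sequential testing problems. *Sixth Berkeley Symposium*.
- Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* 30.
- Dávila, J. (2002). On an open question about functions of bounded variation. *Calc. Var.* 15.
- Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23.
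- Farrell, R. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35.
- Hall, P. and Heyde, C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- Huang, Y., Hou, Y. and Tan, V. (2026a). Bayesian best-arm identification with abstention: a polynomial-to-exponential phase transition. arXiv:2606.29203.
- Huang, Y., Hou, Y. and Tan, V. (2026b). Bayesian fixed-confidence best-arm identification with abstention. arXiv:2610.30384.
- Jang, K., Komiyama, J. and Yamazaki, K. (2024). Fixed confidence best arm identification in the Bayesian setting. *NeurIPS*.
- Kiefer, J. and Sacks, J. (1963). Asymptotically optimum sequential inference and design. *Ann. Math. Statist.* 34.
- Lai, T. L. (1988). Nearly optimal sequential tests of composite hypotheses. *Ann. Statist.* 16.
- Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.
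- Le Gland, F. and Mevel, L. (2000). Exponential forgetting and geometric ergodicity in hidden Markov models. *Math. Control Signals Systems* 13.
- Miranda, M., Pallara, D., Paronetto, F. and Preunkert, M. (2007). Short-time heat flow and functions of bounded variation in $\mathbb R^N$. *Ann. Fac. Sci. Toulouse* 16.
- Nitinawarat, S. and Veeravalli, V. (2015). Controlled sensing for sequential multihypothesis testing with controlled Markovian observations and non-uniform control cost. *Sequential Analysis* 34.
- Russo, A. and Pacchiano, A. (2026). The shape of sample complexity in Bayesian best-arm identification. arXiv:2612.24843.
- Russo, A., Welch, R. and Pacchiano, A. (2025). In-context learning for pure exploration. arXiv:2506.01876.
- Zhu, Y., Dong, J. and Lam, H. (2024). Uncertainty quantification and exploration for reinforcement learning. *Operations Research*.

# Appendix

## Limitations

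The results exclude noiseless and non-identifiable families. The constant in Theorem 3.1 depends on the family, including its dimension, and we give no closed form for $\kappa$. We characterize the optimum of ICPE's objective, but not whether training reaches it.

Assumption 3 cannot simply be dropped. If the first action irreversibly selects one of two environments, Theorems 3.2 and 3.3 applied to each show that the answer involves the smaller of two perimeters.

## A Extended Related Work

**Sequential analysis.** Nitinawarat and Veeravalli (2015) extend Chernoff's theory to controlled Markov observations with finitely many models. The sum over scales in Theorem 3.1 follows the idea behind the iterated-logarithm lower bound of Farrell (1964). Estimation on a net, local asymptotic normality and one-step correction are due to Le Cam; see Le Cam (1973) for the first.

**Optimal design.** For linear models, $\sigma$ is the norm of Elfving (1952). Zhu et al. (2024) use variances of $Q$-value differences under flow constraints as a design criterion in MDPs.

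**Perimeter.** Perimeter is known to be the first-order term of smoothing at small scales (Dávila, 2002; Miranda et al., 2007), and Theorem 3.2 is a controlled statistical analogue. Lower bounds by slicing along lines are standard in the calculus of variations.

## B Theoretical Results

Constants $c,C>0$ may change from line to line. They depend on the family of environments and on $|\mathcal H|$, and in B.3 and B.4 also on $q$ and $h$.

### B.1 Preliminaries

Assumption 1 permits differentiation under the integral. Hence scores are martingale differences, and the conditional mean of $-\nabla^2\log p_\theta$ is the one-step Fisher matrix, which is bounded. Write $\ell_m(\vartheta)$ for the likelihood ratio of $\vartheta$ to $\theta$ over $m$ steps.

**Lemma B.1 (Change of measure).** *From any history and under any policy, $\mathbb E_\theta\ell_m(\vartheta)^2\le e^{C_1m|\vartheta-\theta|^2}$. Thus, if $E$ is determined by these $m$ steps and the learner's randomness,*
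$$
\mathbb P_\theta(E)\ge\mathbb P_\vartheta(E)^2\,e^{-C_1m|\vartheta-\theta|^2}.\tag{1}
$$

*Proof.* A one-step ratio has conditional mean one and differs from one by at most $C|\vartheta-\theta|Fe^{CF}$. Its conditional second moment is therefore at most $1+C_1|\vartheta-\theta|^2$. Iterate, and then apply Cauchy–Schwarz. ∎

**Lemma B.2 (Estimation).** *For every $t\ge1$, from any history, $\lceil t\rceil$ queries give an estimate $\hat\theta\in\Theta$ whose conditional density under $\theta$ is at most $k_t(\hat\theta-\theta)$, where $k_t(y)=Ct^{d/2}e^{-ct|y|^2}$.*

*Proof.* Act uniformly at random. Let $\hat\vartheta$ maximize the likelihood of the new observations over a maximal $t^{-1/2}$-separated subset of $\Theta$. Let $\theta'$ be a point of this net within $t^{-1/2}$ of $\theta$. For each net point $\vartheta$,
$$
\mathbb P_\theta(\hat\vartheta=\vartheta)\le\mathbb E_\theta\Big(\frac{\ell(\vartheta)}{\ell(\theta')}\Big)^{1/4}
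\le\big(\mathbb E_\theta\ell(\vartheta)^{1/2}\big)^{1/2}\big(\mathbb E_\theta\ell(\theta')^{-1}\big)^{1/4}\le Ce^{-ct|\vartheta-\theta|^2}.
$$
The first factor is bounded by Assumption 2, applied block by block. The second is bounded by Lemma B.1, with the roles of $\theta$ and $\theta'$ exchanged.

Now draw $\hat\theta$ uniformly from $\Theta\cap B(\hat\vartheta,t^{-1/2})$. This set has volume at least $ct^{-d/2}$ by convexity, and each point lies in a bounded number of such balls. ∎

**Lemma B.3 (The norm).** *Under Assumptions 1–3, $J_L/L$ converges to $\|w\|_\theta^2$ uniformly in $\theta$, $|w|\le1$ and $z$. The function $\|w\|_\theta$ is jointly continuous, is a norm in $w$, and lies between $c|w|$ and $C|w|$.*

*Proof.* The sequence $\sup_zJ_L$ is subadditive in $L$, and $\inf_zJ_L$ is superadditive. By Fekete's lemma and Assumption 3 they have a common growth rate, which lies between $\inf_zJ_L/L$ and $\sup_zJ_L/L$ for every $L$. This gives uniform convergence.

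Each $\sqrt{J_L}$ is a seminorm in $w$ and is jointly continuous by Assumption 1. Both properties pass to the limit, as does the upper bound.

Let $I_0$ be the Fisher matrix of $L_0$ uniformly random steps. The affinity between $\theta$ and $\theta+y$ is $1-y^\top I_0y/8+o(|y|^2)$. Assumption 2 therefore gives $I_0\succeq8c_0\,\mathrm{Id}$ from every history, first in the interior of $\Theta$ and then everywhere by continuity. This proves the lower bound. ∎

### B.2 Arbitrary Priors: Proof of Theorem 3.1

**Step 1: from a plan to a learner.** At stages $t=1,2,4,\dots$, compute a fresh estimate $\hat\theta_t$ from $Mt$ queries. By Lemma B.2, we can choose the constant $M$ so that, conditionally on the past,
$$
\mathbb P_\theta(|\hat\theta_t-\theta|\ge t^{-1/2})\le\tfrac14,\qquad \mathbb P_\theta(|\hat\theta_t-\theta|\ge r)\le Ce^{-4tr^2}\quad\text{for all }r.
$$
If $\hat\theta_t$ is at distance less than $t^{-1/2}$ from $\{T\le t,\ g=H\}$ for some $H$, stop and return such an $H$.

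Every stage $t\ge T(\theta)$ stops with conditional probability at least $3/4$. Hence $\mathbb E_\theta\tau\le CT(\theta)$.

The error bound is trivial if $\chi(\theta)\ge e^{-4}$. Otherwise $s\,d_s(\theta)^2>4$ for all $s$. An error at stage $t$ then requires, for some $s\le t$,
$$
|\hat\theta_t-\theta|\ge d_s-t^{-1/2}\ge d_s/2 .
$$
The error probability is thus at most $C\sum_s\sum_{t\ge s}e^{-td_s^2}\le C\chi(\theta)$, where both sums run over powers of two.

**Step 2: from a learner to a plan.** Let $n(\vartheta)$ be the least power of two that is at least $\max(1,2\mathbb E_\vartheta\tau)$, possibly infinite. Put $\beta=1/(4|\mathcal H|)$. When $n(\vartheta)$ is finite, Markov's inequality gives a label $g(\vartheta)$ with
$$
\mathbb P_\vartheta\big(\tau\le n(\vartheta),\ \hat H=g(\vartheta)\big)\ge2\beta .
$$
Take the first such label, and a fixed label when $n=\infty$. Set $T=Mn$, where $M\ge C_1+1$ is a power of two.

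Fix $\theta$ and let $\mathrm{Err}=\{\hat H\ne h(\theta)\}$. For each level $t=Mn$ with $d_t(\theta)<\infty$, choose $\vartheta$ with $T(\vartheta)=t$ and $g(\vartheta)\ne h(\theta)$ such that $x^2:=n|\vartheta-\theta|^2$ satisfies $Mx^2\le td_t^2+1$. The event $E=\{\tau\le n,\ \hat H=g(\vartheta)\}$ is contained in $\mathrm{Err}$. Split it at time $n'=n/(1+x^2)$.

Suppose that $\mathbb P_\vartheta(E,\ \tau\le n')\ge\beta$ at some level. Since $n'|\vartheta-\theta|^2\le1$, inequality (1) gives $\mathbb P_\theta(\mathrm{Err})\ge\beta^2e^{-C_1}$. The claim follows because $\chi\le1$.

Otherwise $\mathbb P_\vartheta(E,\ \tau>n')\ge\beta$ at every level. On this event $\tau/n\ge e^{-x^2}$, so (1) gives
$$
\mathbb E_\theta\Big[\mathbf 1_{\mathrm{Err}}\,\mathbf 1_{\{\tau\le n\}}\frac\tau n\Big]\ge\beta^2e^{-(C_1+1)x^2}\ge\beta^2e^{-1}e^{-td_t^2}.
$$
The sum of $\tau/n$ over powers of two $n\ge\tau$ is at most $2$. Summing over the levels gives $\chi(\theta)\le2e\beta^{-2}\,\mathbb P_\theta(\mathrm{Err})$.

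The bounds on $\mathcal N(\delta)$ follow by integrating both statements against $\mathcal P$. ∎

### B.3 Perimeter Laws: Lower Bound

We treat the two regimes together, with $\rho=\lambda^{-1/2}$.

- For $V(\lambda)$, put $r_\lambda(\theta)=\mathbb E_\theta\tau/\lambda+\mathbb P_\theta(\hat H\ne h(\theta))$ and $\bar\kappa=\kappa$.
- For $\mathcal E(N)$, put $\lambda=N$, require $\tau\le\lambda$, and put $r_\lambda(\theta)=\mathbb P_\theta(\hat H\ne h(\theta))$ and $\bar\kappa=\sqrt{2/\pi}$.

In both cases, the goal is to show that the optimal value of $\rho^{-1}\int r_\lambda q$ tends to $\bar\kappa\,\mathrm{Per}$.

**The constant.** Clearly $\kappa\ge\kappa_1>0$. To see that $\kappa<\infty$, inspect $X$ at times $t=2^{-j},\dots,\frac12,1$, where $2^j\ge2U$. Stop with the sign of $X_t$ when $|X_t|>t^{1/4}$ or $t=1$. Integrated over $u$, continuing at time $t$ costs at most $2t^{1/4}$, and errors at time $t$ cost at most $Ct^{-1/2}e^{-1/(2\sqrt t)}$. Both are summable, uniformly in $U$.

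**Sets of finite perimeter.** We use the following facts about a partition of finite perimeter (Ambrosio et al., 2000, Chapters 2–3, in particular Theorems 3.78 and 3.108).

- **(F1)** The set $\Gamma$ has finite area. Up to a null set, it is covered by countably many $C^1$ hypersurfaces to which $\nu$ is normal. At each $\theta\in\Gamma$, the maps $y\mapsto h(\theta+ry)$ converge locally in measure, as $r\to0$, to a map that takes two distinct values on the two sides of $\nu(\theta)^\perp$.
- **(F2)** Let $w$ be a unit vector. On almost every line parallel to $w$, $h$ agrees almost everywhere with a step function whose jumps are the points of $\Gamma$ on that line. For Borel $\varphi\ge0$, the integral over these lines of the sum of $\varphi$ over the jumps equals $\int_\Gamma\varphi\,|w\cdot\nu|\,d\,\mathrm{area}$.

By (F2), for every open set $O$ and every vector $y$,
$$
\mathrm{vol}\{\theta:[\theta,\theta+y]\subset O\cap\Theta,\ h(\theta)\ne h(\theta+y)\}\le|y|\,\mathrm{area}(\Gamma\cap O).\tag{2}
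$$

Conversely, let $F_y=\{\theta\in\Theta\cap(\Theta-y):h(\theta)\ne h(\theta+y)\}$. Suppose that, along some sequence $\rho\to0$, we have $\mathrm{vol}(F_{\rho e_i})=O(\rho)$ for every coordinate vector $e_i$. Then the difference quotients of each $\mathbf 1_{\{h=H\}}$ are bounded in $L^1$, so $h$ has finite perimeter. This applies in particular to tame $h$, because $F_y$ lies within distance $|y|$ of $\Sigma$.

**Infinite perimeter.** If $r_\lambda(\theta)\le1/4$, then $\mathbb P_\theta(\tau\le\lambda,\ \hat H=h(\theta))\ge3/4$. By (1), it follows that $r_\lambda(\theta)+r_\lambda(\theta+\rho e_i)\ge c$ on $F_{\rho e_i}$. Therefore
$$
\rho^{-1}\int r_\lambda q\ge c\max_i\mathrm{vol}(F_{\rho e_i})/\rho .
$$
If $\mathrm{Per}=\infty$, the right side tends to infinity. From now on we assume that the perimeter is finite.

**Lemma B.4 (One crossing).** *Let $\theta_0$ be interior to $\Theta$, let $\|w\|_{\theta_0}=1$, and put $\theta_u=\theta_0+\rho uw$. For any learners indexed by $\lambda$ with outputs $D\in\{+,-\}$,*
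$$
\liminf_{\lambda\to\infty}\int_{-U}^U\big(\mathbb E_{\theta_u}\tau/\lambda+\mathbb P_{\theta_u}(D\ne\operatorname{sign}u)\big)\,du\ge\kappa_U .
$$
*If $\tau\le\lambda$ always, the error term alone has lower limit at least $\int_{-U}^U\Phi(-|u|)\,du$, where $\Phi$ is the standard normal distribution function.*

*Proof.* Truncating at $\lceil b\lambda\rceil$ steps multiplies the first integrand by at most $1+1/b$. As $b$ is arbitrary, we may assume $\tau\le\lceil b\lambda\rceil$. Extend the policy arbitrarily after $\tau$, work under $\theta_0$, and define
$$
M_t=\rho\sum_{k\le t}w\cdot S_k,\qquad A_t=\rho^2\sum_{k\le t}\mathbb E\big[(w\cdot S_k)^2\mid\text{past},a_k\big].
$$

*Step 1: information is bounded by time.* Given $\varepsilon>0$, choose $L$ with $\sup_zJ_L(\theta_0,w,z)\le(1+\varepsilon)L$. Over a block of $L$ steps, the increment of $A$ lies in $[0,CL\rho^2]$ and has conditional mean at most $(1+\varepsilon)L\rho^2$. The centered block increments form a martingale of total variance $O(\lambda\rho^4)$, which tends to zero. By Doob's inequality, and since $\varepsilon$ is arbitrary,
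$$
A_\tau\le\tau/\lambda+o_P(1).
$$

*Step 2: the likelihood.* Expand the log-likelihood to third order. The Hessian terms differ from their conditional means by a martingale of variance $O(\lambda\rho^4)$. The remainder has absolute mean $O(\lambda\rho^3)$. Hence, uniformly in $|u|\le U$,
$$
\log\ell_\tau(\theta_u)=uM_\tau-u^2A_\tau/2+o_P(1).
$$

*Step 3: embedding.* Skorokhod's theorem represents a centered variable $\xi$ as Brownian motion at a randomized stopping time with mean $\mathbb E\xi^2$ and second moment at most $C\,\mathbb E\xi^4$ (Hall and Heyde, 1980, Appendix I).

Generate the trajectory one step at a time. Embed the conditional law of $\rho\,w\cdot S_k$ in the next piece of a Brownian motion $B$, and then draw $x_k$ given the embedded value. This yields a randomized stopping time $\zeta$ with $M_\tau=B_\zeta$. Moreover, $\zeta-A_\tau$ is a stopped martingale of variance $O(\lambda\rho^4)$. In particular, $\zeta'=\zeta\wedge(b+1)$ equals $\zeta$ with probability tending to one.

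*Step 4: comparison.* For a function $\Lambda\ge0$ on $[-U,U]$, let
$$
\Psi(\Lambda,t)=t\int_{-U}^U\Lambda+\min\Big\{\int_{-U}^0\Lambda,\ \int_0^U\Lambda\Big\}.
$$
By change of measure, the learner's integrated risk is at least $\mathbb E\,\Psi(\ell_\tau(\theta_\cdot),\tau/\lambda)$.

Put $\Lambda(u)=e^{uB_{\zeta'}-u^2\zeta'/2}$. By Girsanov's theorem, $\mathbb E\,\Psi(\Lambda,\zeta')$ is the risk of a Brownian rule, so it is at least $\kappa_U$. Steps 1–3 give
$$
\Psi(\ell_\tau(\theta_\cdot),\tau/\lambda)\ge\Psi(\Lambda,\zeta')-o_P(1).
$$
The left side is nonnegative. The variables $\Psi(\Lambda,\zeta')$ are uniformly integrable, because $\mathbb E\Lambda(u)^2\le e^{U^2(b+1)}$. Taking expectations proves the first claim.

If $\tau\le\lambda$, drop the first term of $\Psi$ and use $\zeta'=\zeta\wedge(1+\varepsilon)$. No rule that stops by time $1+\varepsilon$ has integrated error below that of $\operatorname{sign}X_{1+\varepsilon}$, which is $\int_{-U}^U\Phi(-|u|\sqrt{1+\varepsilon})\,du$. Let $\varepsilon\to0$. ∎

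**Integrating over lines.** Fix an open set $O$ and a Euclidean unit vector $w$. On a line as in (F2), apply Lemma B.4 at each jump $\theta_0\in O$, with direction $w/\|w\|_{\theta_0}$. Take $D=+$ exactly when $\hat H$ is the label just after the jump.

The windows around distinct jumps are eventually disjoint, and arc length in a window is $\rho\,du/\|w\|_{\theta_0}$. Fatou's lemma and (F2), followed by $U\to\infty$, give
$$
\liminf_{\lambda\to\infty}\ \rho^{-1}\int_Or_\lambda q\ \ge\ \bar\kappa\int_{\Gamma\cap O}q\,\frac{|w\cdot\nu|}{\|w\|_\theta}\,d\,\mathrm{area}.\tag{3}
$$
Here we used $\int_{\mathbb R}\Phi(-|u|)\,du=\sqrt{2/\pi}$.

Given $\varepsilon>0$, choose finitely many unit vectors $w_i$ such that, at every $\theta\in\Gamma$, one of them satisfies $|w_i\cdot\nu|/\|w_i\|_\theta\ge(1-\varepsilon)\sigma(\theta,\nu)$. By inner regularity, there are disjoint compact subsets of $\Gamma$ that cover all but area $\varepsilon$, such that $w_i$ has this property on the $i$-th one. Apply (3) on disjoint neighborhoods of these sets, add, and let $\varepsilon\to0$. We obtain
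$$
\liminf_{\lambda\to\infty}\rho^{-1}\int r_\lambda q\ge\bar\kappa\,\mathrm{Per}.\tag{4}
$$

### B.4 Perimeter Laws: Upper Bound

The lower bound allowed a different policy for each direction $w$. The next lemma gives one policy that works against all directions at once.

**Lemma B.5 (Efficient blocks).** *Fix $\eta>0$ and $b<\infty$. There is a block length $L$ with the following property. For every history, every $\vartheta\in\Theta$, every $0<|v|\le b$ and every $s\in[(1+\eta)\sigma(\vartheta,v),\,b]$, there are an $L$-step policy and a statistic $Y$ such that*
$$
\mathbb E_\theta Y=v\cdot(\theta-\vartheta)+O(|\theta-\vartheta|^2),\qquad
\mathbb E_\theta Y^2=\frac{s^2}L+O(|\theta-\vartheta|),\qquad \mathbb E_\theta Y^4=O(1).
$$
*The bounds are uniform in the history and in $\theta,\vartheta,v,s$.*

*Proof.* Choose $\alpha>0$ with $(1-\alpha)(1+\eta)>1$. By Lemma B.3, choose $L\ge L_0$ such that $J_L(\vartheta,w,z)\ge(1-\alpha)L\|w\|_\vartheta^2$ always.

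The Fisher matrices at $\vartheta$ of randomized $L$-step policies from the given history form a bounded convex set $\mathcal I$. Write $\sigma=\sigma(\vartheta,v)$. If $w\cdot v=1$, then $\|w\|_\vartheta\ge1/\sigma$, and so
$$
\sup_{I\in\mathcal I}w^\top Iw\ge(1-\alpha)L/\sigma^2 .
$$
The form $w^\top Iw$ is linear in $I$ and convex in $w$. By the minimax theorem, a single matrix in the closure of $\mathcal I$ satisfies this bound for all $w$ with $w\cdot v=1$.

Mix this matrix, with weight $1-\alpha$, with that of the uniform policy. Recall that $\inf_{w\cdot v=1}w^\top Iw=1/(v^\top I^{-1}v)$. The mixture therefore satisfies
$$
I\succ\alpha c_0\,\mathrm{Id},\qquad v^\top I^{-1}v<s^2/L .
$$
Both conditions are open, so they hold for the matrix $I$ of an actual policy. To make the choice measurable, take the first such policy in a countable dense list, built from a countable generating algebra and rational probabilities.

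Let $S$ be the score of the block at $\vartheta$. Set $Y=v^\top I^{-1}S+\xi$, where $\xi$ is an independent centered Gaussian of variance $s^2/L-v^\top I^{-1}v$. By Assumption 1, the block likelihood ratio is $1+(\theta-\vartheta)\cdot S+O(|\theta-\vartheta|^2)$ in every $L^k(\mathbb P_\vartheta)$. Since $\mathbb E_\vartheta S=0$ and $\mathbb E_\vartheta SS^\top=I$, the three estimates follow. ∎

Fix $\varepsilon\in(0,1/4)$. All choices below are made before $\lambda\to\infty$, and constants written $C$ do not depend on $\varepsilon$.

**Step 1: smooth pieces.** By (F1) and the theorems of Lusin and Egorov, there are disjoint compact sets $K_1,\dots,K_m\subset\Gamma$, with union $K$, that satisfy the following.

- We have $\mathrm{area}(\Gamma\setminus K)\le\varepsilon$.
- In suitable orthonormal coordinates, $K_i\subset\{f_i=0\}$, where $f_i(\theta)=\theta_d-\varphi_i(\theta_1,\dots,\theta_{d-1})$ and $\varphi_i$ is $C^1$.
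- The convergence in (F1) is uniform on $K_i$, with constant labels $H_i^\pm$ on the sides $\pm f_i>0$.
- There are constants $q_i>\max_{K_i}q$ and $s_i>\max_{K_i}\sigma(\theta,\nabla f_i(\theta))$ with $\sum_iq_is_i\,\mathrm{area}(K_i)\le\mathrm{Per}+\varepsilon$.

For the last item, take the pieces small, with the last coordinate axis normal to each piece at one of its points.

The $r$-neighborhood of $K$ has volume $O(r)$. Within distance $r$ of $K_i$,
$$
\mathrm{vol}\big\{\theta:h(\theta)\ne H_i^{\operatorname{sign}f_i(\theta)}\big\}=o(r).\tag{5}
$$
Indeed, this neighborhood is covered by $O(r^{1-d})$ balls of radius $2r$ centered on $K_i$. In each ball, both labelings agree with the tangent half-space labeling outside a volume $o(r^d)$, uniformly.

**Step 2: localization.** Compute $\hat\theta$ by Lemma B.2 with $t=\varepsilon\lambda$. If $\mathrm{dist}(\hat\theta,K)>R\rho$, return $h(\hat\theta)$. Otherwise run the test of Step 3. The joint density of $(\theta,\hat\theta)$ is at most $Ck_t(\hat\theta-\theta)$. We bound three events.

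- The learner returns a wrong $h(\hat\theta)$ and $|\hat\theta-\theta|\le R\rho$. Then the segment $[\theta,\hat\theta]$ avoids $K$. By (2), the probability is at most $C\varepsilon\int|y|k_t(y)\,dy\le C\sqrt\varepsilon\,\rho$.
- We have $h(\hat\theta)\ne h(\theta)$ and $|\hat\theta-\theta|>R\rho$. By (2), the probability is at most $C\varepsilon^{-1/2}\rho\,e^{-c\varepsilon R^2}$.
- The test is run and $|\hat\theta-\theta|>R\rho$. The probability is at most $C_KR\rho\,e^{-c\varepsilon R^2}$, where $C_K$ depends on $K$.

Choose $R$ so that the last two bounds are at most $\varepsilon^3\rho$. The test will use at most $(\varepsilon^{-2}+1)\lambda$ queries. These three events therefore contribute at most $C\sqrt\varepsilon\,\rho$ to $\int r_\lambda q$.

**Step 3: the test.** For large $\lambda$, $\hat\theta$ is within $R\rho$ of exactly one $K_i$. By continuity, Lemma B.5 applies with $\vartheta=\hat\theta$, $v=\nabla f_i(\hat\theta)$ and $s=s_i$, for fixed $\eta$ and $b$. Apply it in consecutive blocks to obtain $Y_1,Y_2,\dots$, and put
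$$
X(t)=\frac{L\rho}{s_i}\sum_{k\le t\lambda/L}\big(f_i(\hat\theta)+Y_k\big).
$$
Computing $X(t)$ takes at most $t\lambda$ queries.

Suppose that $|\hat\theta-\theta|\le R\rho$. Then $u=f_i(\theta)/(\rho s_i)$ lies in a fixed interval $[-U,U]$. Each summand has conditional mean $f_i(\theta)+o(\rho)$, conditional variance $s_i^2/L+o(1)$ and a bounded fourth moment. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), the finite-dimensional laws of $X(t)-ut$ converge to those of $B_t$. This holds along every sequence of admissible $\theta$, $\hat\theta$ and histories, and hence uniformly.

For fixed confidence, start from a Brownian rule of risk at most $\kappa_U+\varepsilon$, and modify it as follows.

1. If it has not stopped by time $\varepsilon^{-2}$, stop and return the sign of $X$. This adds at most $\int\Phi(-|u|/\varepsilon)\,du\le\varepsilon$.
2. Round the stopping time up to a grid of positive times with mesh at most $\min(1,\varepsilon/(2U))$. This adds at most $\varepsilon$.
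3. By backward induction, an optimal rule on this finite grid decides from the current value of $X$. Approximate its decision sets by finite unions of intervals, at a further cost $\varepsilon$.

The resulting risk function $r(u)$ satisfies $\int_{-U}^Ur\le\kappa+4\varepsilon$. For a fixed budget, use instead the sign of $X(1-2\varepsilon)$, for which $\int r\le\sqrt{2/\pi}\,(1-2\varepsilon)^{-1/2}$. In both regimes, $\int_{-U}^Ur\le\bar\kappa+C\varepsilon$.

Apply the rule to $X(\cdot)$ and return $H_i^D$. Convergence in law to a nondegenerate Gaussian vector is uniform over boxes. Hence the conditional normalized cost, measured against the sign of $f_i(\theta)$, is at most $r(u)+o(1)$. By (5), measuring it against $h(\theta)$ adds $o(\rho)$ after integration.

Now integrate over the $2R\rho$-neighborhood of $K_i$, first along the coordinate $\theta_d$, for which $d\theta_d=\rho s_i\,du$. The projection of the neighborhood on the other coordinates shrinks to that of $K_i$, whose measure is at most $\mathrm{area}(K_i)$. The total contribution is at most
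$$
\rho\,(\bar\kappa+C\varepsilon)\sum_iq_is_i\,\mathrm{area}(K_i)+o(\rho)\ \le\ \rho\,(\bar\kappa+C\varepsilon)(\mathrm{Per}+\varepsilon)+o(\rho).\tag{6}
$$

With a fixed budget, this learner uses at most $N$ queries for large $N$. Letting $\varepsilon\to0$ and using (4) proves Theorem 3.2. ∎

**Step 4: screening.** For fixed confidence, we must avoid paying $\varepsilon\lambda$ queries on every task. Let $h$ be tame. Before Step 2, run stages $t=2^{-j}\varepsilon\lambda\ge1$, with $j\ge1$, in increasing order of $t$. Put $x_t=(\lambda/t)^{1/4}$. At stage $t$, compute a fresh estimate $\hat\theta_t$ by Lemma B.2, and return $h(\hat\theta_t)$ if $\mathrm{dist}(\hat\theta_t,\Sigma)>x_t/\sqrt t$.

The marginal density of $\hat\theta_t$ is at most $C$. By tameness, the learner continues past stage $t$ with probability at most $Cx_t/\sqrt t$, and the next estimate costs at most $3t$ queries. The expected cost of all estimates, including that of Step 2, is therefore at most
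$$
2+C\sum_t(t\lambda)^{1/4}\le2+C\varepsilon^{1/4}\sqrt\lambda .
$$

A wrong answer at stage $t$ requires the segment $[\theta,\hat\theta_t]$ to meet $\Sigma$, and hence $|\hat\theta_t-\theta|>x_t/\sqrt t$. By (2), its probability is at most
$$
Ct^{-1/2}e^{-cx_t^2}=C\rho\,x_t^2e^{-cx_t^2}.
$$
The $x_t$ form a geometric sequence above $\varepsilon^{-1/4}$, so these probabilities sum to at most $C\varepsilon\rho$.

The bounds of Steps 2 and 3 hold from every history, so they remain valid after the screen. Combining them with (6),
$$
\limsup_{\lambda\to\infty}V(\lambda)/\sqrt\lambda\le(\kappa+C\varepsilon)(\mathrm{Per}+\varepsilon)+C\varepsilon^{1/4}.
$$
Letting $\varepsilon\to0$ and using (4) gives $V(\lambda)/\sqrt\lambda\to\kappa\,\mathrm{Per}$.

**Step 5: from $\lambda$ to $\delta$.** We always have $\mathcal N(\delta)\ge V(\lambda)-\lambda\delta$. For $0<A<\kappa\,\mathrm{Per}$, the choice $\lambda=A^2/(4\delta^2)$ gives $\liminf\delta\mathcal N(\delta)\ge A^2/4$. This holds for every Borel $h$.

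Now let $h$ be tame. Then $V(\lambda)=o(\lambda)$, so $\mathcal N$ is finite for $\delta>0$. It is also nonincreasing, and it is convex because learners may randomize. Hence $\mathcal N(\delta)=\sup_{\lambda\ge0}(V(\lambda)-\lambda\delta)$. For $A>\kappa\,\mathrm{Per}$ we have $V(\lambda)\le A\sqrt\lambda+C_A$ for all $\lambda$, and therefore $\mathcal N(\delta)\le A^2/(4\delta)+C_A$. This proves Theorem 3.3. ∎

### B.5 Proof of Proposition 3.4

For each $k\ge k_0$, place a ball of radius $a_k=(2^{-kd}k^{-2})^{1/(d-1)}$ at the center of every dyadic cube of side $2^{-k}$. Let $h=1$ on the union of the balls and $h=0$ elsewhere. The perimeter is at most $C\sum_k2^{kd}a_k^{d-1}=C\sum_kk^{-2}<\infty$.

The balls of level $k$ have total volume $v_k=2^{-kd/(d-1)+o(k)}$. Choose $k_0$ so that each ball fits in its cube and $\sum_kv_k\le1/8$.

Suppose that a learner has $\mathbb E\tau\le4^k/16$ and error at most $1/16$. Then $E=\{\tau\le4^k,\ \hat H=0\}$ has probability at least $3/4$. Hence $\{\vartheta:\mathbb P_\vartheta(E)\ge1/2\}$ has volume at least $1/2$, and it meets at least half of the cubes of level $k$.

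By (1), $\mathbb P_\theta(E)\ge e^{-C_1d}/4$ throughout each such cube. On the ball in that cube, $E$ is an error. The learner's error is therefore at least $cv_k$.

Thus $\mathcal N(\delta)\ge4^k/16$ whenever $\delta<\min(cv_k,1/16)$. Taking the largest such $k$ proves the claim. ∎

### B.6 Proof of Proposition 4.1

For $|w|\le1$, the expected reward $\mathbb E(w\cdot S_t)^2$ of each step lies in $[0,C]$. We show that $J_L(\theta,w,z)-J_L(\theta,w,z')$ is bounded uniformly in $L$.

In case (a), travel from the state of $z'$ to the state of $z$, and then follow the optimal policy for $z$. The loss is at most $C$ times the diameter.

In case (b), both values are within a constant of the value at the start of an episode.

In case (c), let $\Delta_L$ be the largest difference over all pairs of histories and all horizons up to $L$. Run two copies, from $z$ and from $z'$, using in both the action that is optimal for the first. Couple their observations maximally.

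After $m$ agreements, the expected rewards differ by at most $C\beta_m$, and the next observations agree with probability at least $e^{-\beta_m}$. At the first disagreement, let each copy switch to its own optimal policy. This gives
$$
\Delta_L\le C\sum_m\beta_m+\big(1-e^{-\sum_m\beta_m}\big)\Delta_L ,
$$
so $\Delta_L$ is bounded uniformly in $L$. ∎
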